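# Minimax Regret for Online Model-Based Meta RL with a Budget on Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In online model-based meta RL, a learner meets a stream of MDPs, adapts a meta model to each of them, and competes with the policies covered by a given exploration policy. Song et al. (2022) bound the average regret by $\epsilon_{oc}+CH^2\sqrt\epsilon+\tilde O(CH^2/\sqrt T)$, where $C$ is the coverage coefficient, $\epsilon$ the model error and $\epsilon_{oc}$ the planning error. For any class of $N$ meta models, we improve this to
$$\epsilon_{oc}+O(H^{3/2}\sqrt\epsilon)+\tilde O\big(H\sqrt{C\log N/T}+CH^2\log N/T\big).$$
The asymptotic error no longer depends on coverage, and the learner needs to know neither $C$ nor $\epsilon$. We then show that order $\sqrt T$ training rollouts of the exploration policy suffice, so the rate $1/\sqrt T$ survives when their cost is counted. Matching lower bounds determine the minimax regret, up to logarithmic factors, as a function of the exploration budget.

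**Keywords:** Model-based RL, Meta Learning, Misspecification, Minimax Regret

## 1 Introduction

A personalized controller, such as a navigation system, faces new dynamics whenever a new user arrives. Song et al. (2022) formalize this as online learning over a stream of MDPs. Their learner adapts a meta model to the current user, plans in the adapted model, and trains on a mixture of its own rollouts and those of a fixed exploration policy. For strongly convex losses, they prove that its average regret is at most
$$\epsilon_{oc}+CH^2\sqrt{\epsilon}+\tilde O\big(CH^2/\sqrt T\big).\tag{1}$$

This guarantee has two weaknesses. First, coverage multiplies the model error. When $C$ is large, (1) can be vacuous for every $T$ even though the class contains an accurate model. Second, half of the training rollouts follow the exploration policy, and their cost is not counted. Running that policy with a smaller probability $p$ gives a statistical error of order $(pT)^{-1/2}$ under the usual change of measure. Balanced against a cost of order $p$, this yields only $T^{-1/3}$.

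This paper makes three contributions. 1) In the protocol of Song et al., with their planning oracle, we remove $C$ from the model error term and lower the powers of $H$ and $C$ in the leading terms (Theorem 1). 2) We give a planner for which the exploration probability enters at the rate $(pT)^{-1}$ (Theorem 2). 3) We prove that the resulting dependence on horizon, coverage, model error, class size and exploration budget is optimal up to logarithms (Theorem 3). The results are statistical, and we make no claim of computational efficiency.

## 2 Related Works

### 2.1 RL with an Exploration Policy

Mixing on-policy and exploratory data for agnostic system identification is due to Ross and Bagnell (2012). Vemula et al. (2023) refine their analysis through advantages in the learned model, a decomposition that we also use. Wang et al. (2024) obtain horizon-free offline bounds with square-root dependence on coverage when the model class is realizable. Hybrid RL (Song et al., 2023; Amortila et al., 2024b) combines single-policy coverage with a structural condition such as bilinear rank or coverability. These works concern one fixed MDP and do not charge for exploratory data.

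For contextual bandits, Zhu and Mineiro (2022) obtain square-root regret against all action distributions with bounded density relative to a known base measure; see also Qin and Zhang (2026). Theorem 2 is a multi-step counterpart. Our base measure is the occupancy of the exploration policy. It is unknown, it changes in every round, and a misspecified class need not predict it.

### 2.2 Contextual MDPs and Misspecified Models

Our problem is a contextual MDP with adversarial contexts. The tabular bounds of Foster et al. (2021) and Levy et al. (2023), and the sharper ones of Levy et al. (2026) for i.i.d. contexts, assume realizability and grow with the numbers of states and actions. Ours do neither, but they compete only with covered policies. We borrow the logarithmic barrier on occupancies from Levy et al. (2023).

Amortila et al. (2024a) showed that coverage need not amplify uniform misspecification, in i.i.d. regression and in a fixed MDP under concentrability or coverability. We use their idea of comparing two models only where they disagree substantially. We combine it with bounded Hellinger tests in the style of Baraud et al. (2017), the metric median (see Hsu and Sabato, 2016), and the scale selection of Lepski (1990). To handle the unknown occupancies we use randomized forecasts that pass prescribed tests (Sandroni, 2003; Vovk and Shafer, 2005).

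## 3 Preliminaries

The MDPs share state and action spaces $\mathcal S,\mathcal A$, a horizon $H$, a known cost $c:\mathcal S\times\mathcal A\to[0,1]$ and a known initial distribution $\mu$. We take $\mathcal S,\mathcal A$ finite; their sizes appear in none of the theorems. Write $z=(s,a)$ and $P(z)=P(\cdot\mid z)$. Policies may be randomized and history dependent.

Under policy $\pi$ and kernel $P$, a trajectory $\xi=(z_0,\dots,z_{H-1},s_H)$ has probability $\pi(\xi)P(\xi)$, where $P(\xi)=\prod_hP(s_{h+1}\mid z_h)$. The vectors $\pi(\cdot)$ form a polytope. Let $\mathbb E^\pi_P$ be the expectation, $J_P(\pi)$ the expected total cost, and $n^\pi_P(z)$ the expected number of visits to $z$. For the known exploration policy $\pi^e$, write $\nu_P=n_P^{\pi^e}$.

In round $t=1,\dots,T$, an adversary who has seen the past chooses a kernel $P^{(t)}$. The learner receives adaptation data $\tau_t$, and each meta model $i\in[N]$ adapts to a kernel $P_i^{(t)}=U(i,\tau_t)$. In Song et al. (2022), $\tau_t$ is a rollout of $\pi^e$ and $U$ is a gradient step. We allow any map $U$ and any side information $\tau_t$, such as a user profile.

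The learner then chooses $\hat\pi^{(t)}$ and draws $\iota\sim\mathrm{Bernoulli}(p)$. It observes one fresh training trajectory, from $\pi^e$ if $\iota=1$ and from $\hat\pi^{(t)}$ otherwise. Call this mixture $\beta^{(t)}$. For a policy sequence $\boldsymbol\pi$ and a comparator sequence $\boldsymbol\pi'$, define
$$J(\boldsymbol\pi)=\frac1T\sum_tJ_{P^{(t)}}(\pi^{(t)}),\qquad C=\max_{t,z}\frac{n^{\pi'^{(t)}}_{P^{(t)}}(z)}{\nu_{P^{(t)}}(z)}\ge1,$$
with $0/0=0$. This is the coverage coefficient in (1).

We use the Hellinger distance $D$, with $D^2(\alpha,\alpha')=\frac12\sum(\sqrt\alpha-\sqrt{\alpha'})^2$. For a nonnegative function $f$, possibly depending on $h$, a bar denotes its truncated sum along the trajectory:
$$\bar f=\min\Big\{1,\sum_{h<H}f(z_h)\Big\}.$$
The symbols $\lesssim$ and $O(\cdot)$ hide universal constants. For a confidence level $\delta\in(0,1)$, set
$$\kappa=\lceil\log_2(2HT)\rceil,\qquad L=\kappa\log(2N\kappa/\delta).$$

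## 4 Online Meta RL by Tournaments and Forecasts

This section describes one model learner and two planners. Pseudocode is in Appendix B. We omit the round index.

**The model.** For each scale $r_k=2^{-k}$, $0\le k\le\kappa$, keep a distribution $w_k$ on $[N]$, initially uniform. Let $\Delta_{ij}(z)=D(P_i(z),P_j(z))$, and define the majority radius
$$\rho_{k,i}(z)=\min\big\{x\ge0:\ w_k(\{j:\Delta_{ij}(z)\le x\})>1/2\big\}.$$
The median $j_k(z)$ is an index $i$ minimizing this radius. Call $i$ *feasible at level $k$* if $\Delta_{i,j_l(z)}(z)\le32r_l$ for all $l\le k$. Every index is feasible at level $0$. Separately for each $z$, set
$$\hat P(z)=P_i(z)\quad\text{for an index $i$ that is feasible at the highest possible level.}\tag{2}$$

**The update.** Call step $h$ of the training trajectory *active* for $(k,i,j)$ if $\Delta_{ij}(z_h)>16r_k$ and the sum of $\Delta_{ij}^2$ over the earlier active steps is less than $1$. With clip denoting projection onto $[-\frac12,\frac12]$, put
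$$X_{kij}=\sum_{h\text{ active}}\frac{P_i-P_j}{P_i+P_j}(s_{h+1}\mid z_h),\qquad w_k(i)\leftarrow w_k(i)\Big(1+\sum_jw_k(j)\,\mathrm{clip}\frac{X_{kij}}{500}\Big).\tag{3}$$
Since $X_{kij}=-X_{kji}$, the weights remain a distribution.

**The first planner.** Algorithm 1 takes $p=1/2$ and $\hat\pi=\mathrm{MPC}(\hat P)$, where MPC is the planning oracle.

**The second planner.** Algorithm 2 takes any $p\in(0,1/2]$. It steers its own policy toward the places that $\pi^e$ would visit whenever this is cheap. Let $W_h$ be the optimal $h$-step value function in $\hat P$ for the cost $c/H$, and let $V_h=W_{H-h}$. Define
$$A_h(s,a)=c(s,a)/H+\hat PV_{h+1}(s,a)-V_h(s)\ge0,\qquad\sigma^2(z)=\max_{0\le h\le H}\mathrm{Var}_{\hat P(z)}W_h.$$

A *forecast* $Q$ is a finitely supported distribution over arbitrary kernels. Write $Q(\xi)$, $\mathbb E_Q^\pi$, $n_Q^\pi$ and $\nu_Q$ for the corresponding averages, and let $E_Q=\{\xi:Q(\xi)<\hat P(\xi)/8\}$. The policy $\pi_Q$ minimizes the convex function
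$$\mathbb E^\pi_{\hat P}\big(\bar A-4\cdot\mathbf 1_{E_Q}\big)-\frac pH\sum_{z:\nu_Q(z)>0}\nu_Q(z)\sigma^2(z)\log\big(n_Q^\pi(z)+p\nu_Q(z)\big).\tag{4}$$
Let $\beta_Q=(1-p)\pi_Q+p\pi^e$, and define the following functions of $z$:
$$u=n_Q^{\pi_Q}+p\nu_Q,\qquad b=\frac{p\,\nu_Q\sigma^2}{32Hu},$$
$$e_{i,k}=D^2(\hat P,P_i)\,\mathbf 1\{D(\hat P,P_i)>64r_k\},\qquad f_{i,k}=(3\sigma\sqrt{e_{i,k}}-b)_++2e_{i,k}.$$
The forecast is checked by the following *tests*, which are functions of $(\iota,\xi)$ with values in $[0,1]$:
$$\bar e_{i,k}\ \text{ and }\ \frac{\iota}{4H}\sum_hf_{i,k}(z_h)\ \text{ for all }i,k,\qquad\frac\iota H\sum_h\sigma^2(z_h),\qquad\mathbf 1_{E_Q}.\tag{5}$$

Each test $F$ has two accounts with initial balance $1$. After each round they are multiplied by $1\pm(F-\mathbb E_Q^{\beta_Q}F)/6$. Let $\Psi_Q(\iota,\xi)$ be the resulting growth factor of the total balance. The algorithm draws $Q$ from a finitely supported distribution $\omega$ satisfying
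$$\sum_Q\omega(Q)\,\mathbb E_P^{\beta_Q}\Psi_Q\le1+2/T\quad\text{for every kernel }P,\tag{6}$$
and sets $\hat\pi=\pi_Q$. Lemma 4 shows that $\omega$ exists.

## 5 Analysis

We use the two assumptions of Song et al. (2022), the second in Hellinger form. Only Algorithm 1 needs the first.

**Assumption 1 (Optimal Control Oracle).** For a policy class $\Pi$ and every kernel $P$, we have $J_P(\mathrm{MPC}(P))\le\inf_{\pi\in\Pi}J_P(\pi)+\epsilon_{oc}$.

**Assumption 2 (Agnostic).** Some $i^*\in[N]$ satisfies $D^2(P^{(t)}_{i^*}(z),P^{(t)}(z))\le\epsilon$ for all $t$ and $z$.

Both $i^*$ and $\epsilon$ may be chosen in hindsight. Song et al. bound the KL error under arbitrary state-action distributions. Taking point masses gives Assumption 2, since $2D^2\le\mathrm{KL}$. Appendix A.5 treats the weaker reading in which the accurate meta model depends on those distributions.

The size of the class takes the place of strong convexity. Parametric classes are handled by nets. If the adapted kernels are $G$-Lipschitz in Hellinger distance over the unit ball of $\mathbb R^d$, a net with $\log N=O(d\log(2+GHT))$ increases $\sqrt\epsilon$ by at most $1/(HT)$.

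The analysis first shows that the errors of $\hat P$ exceeding a constant multiple of $\sqrt\epsilon$ contribute only $O(L)$ in total on the training trajectories. Only these errors have to be transferred to the comparator through $C$.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies, for all comparator sequences in $\Pi$ simultaneously,
$$J(\hat{\boldsymbol\pi})-J(\boldsymbol\pi')\le\epsilon_{oc}+O\Big(H^{3/2}\sqrt\epsilon+H\sqrt{\frac{CL}T}+\frac{CH^2L}T\Big).$$

Compared with (1), the model error term is smaller by a factor of order $C\sqrt H$. In the $T^{-1/2}$ term, $CH^2$ becomes $\sqrt C H$. The second planner then removes the need for constant exploration.

**Theorem 2.** Under Assumption 2, for any $p\in(0,1/2]$, with probability at least $1-\delta$, Algorithm 2 satisfies, for all comparator sequences simultaneously,
$$J(\hat{\boldsymbol\pi})-J(\boldsymbol\pi')\lesssim H^{3/2}\sqrt\epsilon+p\log^2(2H)+\frac{CH^2L}{pT}.$$

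**Corollary 1 (All training rollouts charged).** Given $C_0\ge1$, take $p=\min\{1/2,\sqrt{C_0HL/T}\}$. With probability at least $1-\delta$, the executed policies satisfy, for all comparators with $C\le C_0$,
$$J(\boldsymbol\beta)-J(\boldsymbol\pi')\lesssim H^{3/2}\Big(\sqrt\epsilon+\sqrt{C_0L/T}\Big).$$

For the lower bound we allow a wider class of learners. A learner *with budget $m$* runs $\hat\pi^{(t)}$ once in each round. It may also run up to two uncharged episodes per round, with any policies, before or after choosing $\hat\pi^{(t)}$. The expected total number of uncharged episodes is at most $m$.

**Theorem 3.** Let $H\ge8$, $C\ge4$, $\epsilon\ge0$, $d\in[T]$ and $0\le m\le2T$. Consider problems with $N\le(12CT)^d$, model error at most $\epsilon$, and comparators of coverage at most $C$. The minimax value of $\mathbb E[J(\hat{\boldsymbol\pi})-J(\boldsymbol\pi')]$ over learners with budget $m$ is at least a universal constant times
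$$H\min\Big\{1,\ \sqrt{H\epsilon}+\sqrt{\frac{Cd}T}+\frac{CHd}{m+\sqrt{CHdT}}\Big\},\tag{7}$$
and at most $\mathrm{polylog}(CHT)$ times (7).

As in Song et al. (2022), the cost of producing $\tau_t$ is not part of $J$. When $\tau_t$ is a rollout of $\pi^e$, it should be counted as an uncharged episode. The side information in our hard instances can be read from any rollout, so their protocol with one training rollout per round falls under $m=2T$. Hence, with exact planning, all three terms of Theorem 1 are optimal in that protocol up to logarithms. Proofs are in Appendix A.

## 6 Summary

We determined the minimax regret of online model-based meta RL up to logarithmic factors. Coverage affects how quickly the learner converges but not its asymptotic error, and a vanishing fraction of exploratory training rollouts preserves the square-root rate.

Two questions remain open. Our algorithms enumerate the class, and Algorithm 2 also solves a very large game, so oracle-efficient versions would be of interest. In addition, the instance for the last term of (7) uses an exploration policy with memory. We do not know whether that term is tight for stationary $\pi^e$.

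## Appendix A. Proofs

In A.1–A.3 we divide costs by $H$, so that total costs lie in $[0,1]$. We also assume there that $H\epsilon\le1$, since otherwise Theorems 1 and 2 are trivial.

### A.1 Change of measure

We begin with standard inequalities.

**Lemma 1.** Let $D=D(\alpha,\alpha')$. Then $\mathrm{TV}(\alpha,\alpha')\le\sqrt2D$, and

(a) $\mathbb E_\alpha F\le2\mathbb E_{\alpha'}F+4D^2$ if $0\le F\le1$;

(b) $|\mathbb E_\alpha F-\mathbb E_{\alpha'}F|\le3D\sqrt{\mathbb E_{\alpha'}F^2}+2D^2$ if $|F|\le1$.

*Proof.* Put $x=\sqrt\alpha-\sqrt{\alpha'}$, so that $\sum x^2=2D^2$. Part (a) follows from $\alpha\le2\alpha'+2x^2$. The other claims follow by Cauchy–Schwarz from $\alpha-\alpha'=x(\sqrt\alpha+\sqrt{\alpha'})=2x\sqrt{\alpha'}+x^2$. ∎

Let $D_\pi(P,P')$ be the Hellinger distance between the trajectory laws of $\pi$ under $P$ and $P'$. For the mixture $\beta$, recording $\iota$ does not change this distance, because the likelihood ratio depends only on $\xi$. The next lemma is a truncated form of Hellinger subadditivity (compare Foster et al., 2024, Lemma D.2).

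**Lemma 2.** If $y(z)=D^2(P(z),P'(z))$, then $D_\pi^2(P,P')\le12\,\mathbb E_P^\pi\bar y$.

*Proof.* Work under $\mathbb E=\mathbb E^\pi_P$, and let $Y_h=\prod_{l<h}\sqrt{P'(s_{l+1}|z_l)/P(s_{l+1}|z_l)}$. Then $\mathbb E[Y_{h+1}\mid z_0,\dots,z_h]=Y_h(1-y(z_h))$, the process $Y_h^2$ is a supermartingale, and $D_\pi^2=1-\mathbb EY_H$.

Let $\chi$ be the first $h<H$ with $Y_h>4$ or $\sum_{l\le h}y(z_l)>1$, and let $\chi=H$ if there is none. Then
$$1-\mathbb EY_\chi=\mathbb E\sum_{h<\chi}Y_hy(z_h)\le4\mathbb E\bar y,\qquad\mathbb E(Y_\chi-1)^2\le2(1-\mathbb EY_\chi)\le8\mathbb E\bar y.$$
If $\chi<H$, then either $Y_\chi\le4$ and $\bar y=1$, or $4<Y_\chi\le\frac49(Y_\chi-1)^2$. Thus $\mathbb E(Y_\chi-Y_H)\le(4+\frac{32}9)\mathbb E\bar y$. Adding the bound on $1-\mathbb EY_\chi$ finishes the proof. ∎

### A.2 The model error and Theorem 1

Call $i$ *$r$-accurate* in a round if $D(P_i(z),P(z))\le r$ for all $z$, where $P$ is the true kernel of that round.

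**Lemma 3.** For either algorithm, with probability at least $1-\delta/2$, every pair $(i,k)$ for which $i$ is $r_k$-accurate in all rounds satisfies $\sum_t\mathbb E_P^\beta\,\bar e_{i,k}\lesssim L$.

*Proof.* **Step 1: one comparison.** Fix a scale $l$, a round in which $i$ is $r_l$-accurate, and an opponent $j$. Condition on everything before $\iota$ and the training trajectory are drawn. At an active step, let $\Delta=\Delta_{ij}(z_h)$ and $\psi=(P_i-P_j)/(P_i+P_j)$. Then
$$\mathbb E_{P_i(z_h)}\psi=\frac12\sum_{s'}\frac{(P_i-P_j)^2}{P_i+P_j}\in[\Delta^2,2\Delta^2],\qquad\mathbb E_{P_i(z_h)}\psi^2\le4\Delta^2.$$
The true kernel is within $\Delta/16$ of $P_i(z_h)$. By Lemma 1, the true conditional mean of $\psi$ lies in $[\frac12\Delta^2,\frac52\Delta^2]$, and its second moment is at most $9\Delta^2$.

Let $B_j\le2$ be the sum of $\Delta^2$ over the active steps, and let $X=X_{lij}$. Whether step $h$ is active is known before $s_{h+1}$ is drawn. Splitting $X$ into a martingale and its compensator gives
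$$\mathbb EX\ge\tfrac12\mathbb EB_j,\qquad\mathbb EX^2\le18\,\mathbb EB_j+\tfrac{25}2\mathbb EB_j^2\le43\,\mathbb EB_j.$$
We have $\mathrm{clip}\,x\ge x-x^2/2$ for all $x$, and
$$(1+y)^{-1}\le1-y+2y^2\qquad(|y|\le1/2).\tag{8}$$
Therefore
$$\mathbb E\Big(1+\mathrm{clip}\frac X{500}\Big)^{-1}\le1-\frac{\mathbb EX}{500}+\frac52\cdot\frac{\mathbb EX^2}{500^2}\le1-\frac{\mathbb EB_j}{2000}.$$

**Step 2: one scale.** Put $g_l=\rho_{l,i}^2\mathbf 1\{\rho_{l,i}>16r_l\}$ and $I_{jh}=\mathbf 1\{\Delta_{ij}(z_h)\ge\rho_{l,i}(z_h)\}$. Minimality of the majority radius gives $\sum_jw_l(j)I_{jh}\ge1/2$. Also,
$$B_j\ge\min\Big\{1,\sum_hg_l(z_h)I_{jh}\Big\}\ge\frac{\sum_hg_l(z_h)I_{jh}}{\max\{1,\sum_hg_l(z_h)\}}.$$
Hence $\sum_jw_l(j)B_j\ge\bar g_l/2$. By Jensen's inequality and Step 1, the updated weight $w_l^+(i)$ satisfies
$$\mathbb E\big[w_l(i)/w_l^+(i)\big]\le\exp\big(-\mathbb E_P^\beta\bar g_l/4000\big).$$

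Consider the process $\exp(\sum\mathbb E_P^\beta\bar g_l/4000)/(Nw_l(i))$, with the sum over completed rounds, and set it to zero once $i$ fails to be $r_l$-accurate. It is a nonnegative supermartingale starting at $1$. Apply Markov's inequality, $w_l(i)\le1$, and a union bound over $(i,l)$. With probability at least $1-\delta/2$, every pair that is accurate throughout satisfies
$$\sum_t\mathbb E_P^\beta\bar g_l\le4000\log\big(2N^2(\kappa+1)/\delta\big).$$

**Step 3: all scales.** Fix $z$. Two sets of weight greater than $1/2$ intersect, so $\Delta_{i,j_l}\le2\rho_{l,i}$. Thus $g_0=\dots=g_l=0$ implies that $i$ is feasible at level $l$. The index chosen in (2) is then feasible at level $l$ too, and $D(\hat P,P_i)\le64r_l$.

Suppose $e_{i,k}>0$. Then there is a smallest $l\le k$ with $g_l>0$, and $l\ge1$ because $16r_0>1$. Consequently $D(\hat P,P_i)\le64r_{l-1}<8\rho_{l,i}$. This proves $e_{i,k}\le64\sum_{l\le k}g_l$, and so $\bar e_{i,k}\le64\sum_{l\le k}\bar g_l$. An $r_k$-accurate model is $r_l$-accurate for every $l\le k$, so Step 2 applies to each term. ∎

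From now on, let $k\le\kappa$ be the largest index with $r_k\ge\sqrt\epsilon$. Write
$$e=e_{i^*,k},\qquad f=f_{i^*,k},\qquad\mathcal E_t=\mathbb E_P^\beta\bar e,\qquad\zeta=\sqrt H\,r_k\le2\sqrt{H\epsilon}+1/T\le3.$$
Lemma 3 gives $\sum_t\mathcal E_t\lesssim L$.

Define $\tilde P(z)=P_{i^*}(z)$ where $e(z)>0$, and $\tilde P(z)=\hat P(z)$ elsewhere. Pointwise, $D^2(\tilde P,\hat P)=e$ and $D(P,\tilde P)\le65r_k$. Lemma 2 therefore gives, for every $\pi$,
$$D_\pi(P,\tilde P)\lesssim\zeta,\qquad D^2_\pi(P,\hat P)\lesssim\zeta^2+\mathbb E_P^\pi\bar e.\tag{9}$$
Since $\beta$ follows $\hat\pi$ with probability at least $1/2$,
$$|J_P(\hat\pi)-J_{\hat P}(\hat\pi)|\lesssim\zeta+\sqrt{\mathcal E_t}.\tag{10}$$

**Proof of Theorem 1.** Fix a round. As $p=1/2$, we have $\mathbb E_P^{\pi^e}\bar e\le2\mathcal E_t$. Split $\nu_P=\nu_1+\nu_2$, where $\nu_1$ counts the visits made on trajectories with $\sum_he(z_h)\le1$. Then $\langle\nu_1,e\rangle\le2\mathcal E_t$, and $\nu_2$ has total mass at most $2H\mathcal E_t$. For $Z=\{z:\nu_2(z)>\nu_1(z)\}$, it follows that
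$$\sum_{z\in Z}\nu_P(z)\le4H\mathcal E_t,\qquad\sum_{z\notin Z}\nu_P(z)e(z)\le4\mathcal E_t.$$

Let $P^\circ$ equal $P$ on $Z$ and $\hat P$ elsewhere. Let $x$ be the total variation distance between the laws of $\pi'$ under $P$ and $P^\circ$. Lemma 2 and coverage give $x\lesssim\zeta+\sqrt{C\mathcal E_t}$.

The laws of $\pi'$ under $P^\circ$ and $\hat P$ can be coupled until the first visit to $Z$. Under $P^\circ$, such a visit has probability at most $x+4CH\mathcal E_t$. Hence
$$|J_P(\pi')-J_{\hat P}(\pi')|\lesssim\zeta+\sqrt{C\mathcal E_t}+CH\mathcal E_t.$$
Combine this with (10) and Assumption 1. Average over $t$, using $\sum_t\mathcal E_t\lesssim L$ and Cauchy–Schwarz, and multiply by $H$. ∎

### A.3 The second planner and Theorem 2

We need three more lemmas. The first says that the forecasts pass the tests.

**Lemma 4.** A distribution satisfying (6) exists. With probability at least $1-\delta/2$, each test in (5) satisfies
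$$\sum_t\mathbb E_P^\beta F\le2\sum_t\mathbb E_Q^\beta F+O(L),\qquad\sum_t\mathbb E_Q^\beta F\le2\sum_t\mathbb E_P^\beta F+O(L).$$

*Proof.* Let $\mathcal K$ be a finite set of kernels that approximates every kernel within total variation $1/(HT)$ at all $z$. For $Q\in\Delta(\mathcal K)$, let $y_Q=(\mathbb E_P^{\beta_Q}\Psi_Q)_{P\in\mathcal K}$. Every account multiplier has mean $1$ under the forecast, so $\langle Q,y_Q\rangle=1$.

Suppose the convex hull of the vectors $y_Q$ missed the set $\{y:\max_Py(P)\le1+1/T\}$. Separation would give a probability vector $Q'$ with $\langle Q',y_Q\rangle\ge1+1/T$ for all $Q$. This fails at $Q=Q'$. So some finite mixture $\omega$ achieves $1+1/T$ on $\mathcal K$. Replacing a kernel by its approximation changes the law of $(\iota,\xi)$ by at most $1/T$ in total variation. As $\Psi_Q\in[\frac56,\frac76]$, (6) follows.

The true kernel is chosen before $Q$ is drawn. By (6), the expected final total balance is $O(N\kappa)$. With probability at least $1-\delta/4$, all final balances are therefore $O(N\kappa/\delta)$.

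Now condition on $Q$, and write $x_P=\mathbb E_P^\beta F$ and $x_Q=\mathbb E_Q^\beta F$. By (8) and $(F-x_Q)^2\le F+x_Q$,
$$\mathbb E_P^\beta\Big(1+\frac{F-x_Q}6\Big)^{-1}\le1-\frac{x_P-2x_Q}9,\qquad\mathbb E_P^\beta\Big(1-\frac{F-x_Q}6\Big)^{-1}\le1-\frac{x_Q-2x_P}9.$$
Thus $\exp(\sum(x_P-2x_Q)/9)$, divided by the balance of the first account, is a supermartingale. The same holds for the second account with $P$ and $Q$ exchanged. With probability at least $1-\delta/4$, all these supermartingales end at $O(N\kappa/\delta)$. Multiply by the balances and take logarithms. ∎

The next lemma bounds the total variance even though $\sigma^2$ is a maximum over all horizons. It is needed because $C$ compares only time-averaged occupancies.

**Lemma 5.** For every $\pi$, $\mathbb E_{\hat P}^\pi\sum_h\sigma^2(z_h)\le13\ell^2$, where $\ell=1+\lfloor\log_2H\rfloor$.

*Proof.* All expectations are under $\pi$ and $\hat P$. We have $0\le W_{j+1}-W_j\le1/H$, and so $W_j(s)\le W_{j+1}(s)\le1/H+\hat PW_j(s,a)$. For $j\le H$, the drifts $\hat PW_j(z_h)-W_j(s_h)$ are therefore at least $-1/H$, and their expected sum telescopes to at most $1$. Hence
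$$\mathbb E\sum_h|\hat PW_j(z_h)-W_j(s_h)|\le3.$$
For $0\le i<j\le H$, the function $\varphi=W_j-W_i$ takes values in $[0,x]$, where $x=(j-i)/H$. Therefore
$$\mathbb E\sum_h\mathrm{Var}_{\hat P(z_h)}\varphi=\mathbb E\big[\varphi(s_H)^2-\varphi(s_0)^2\big]+\mathbb E\sum_h\big[\varphi(s_h)^2-(\hat P\varphi(z_h))^2\big]\le x^2+12x\le13x.$$

We finish by Rademacher–Menshov chaining. Each $W_j$ is a sum of at most $\ell$ increments $\varphi_I$ over distinct dyadic intervals $I\subseteq[0,H]$ with integer endpoints. Hence $\sigma^2(z)\le\ell\sum_I\mathrm{Var}_{\hat P(z)}\varphi_I$, where the sum is over all such intervals. Their total length is at most $\ell H$. ∎

The last lemma records what the program (4) achieves. Put
$$\Gamma=\frac pH\langle\nu_Q,\sigma^2\rangle+4\,\mathbb E_{\hat P}^{\hat\pi}\mathbf 1_{E_Q},\qquad v=\mathbb E_{s\sim\mu}V_0(s).$$

**Lemma 6.** We have $J_{\hat P}(\hat\pi)-v\le2\Gamma$, and $\mathbb E_{\hat P}^\pi(4\bar b-\bar A)\le\Gamma$ for every $\pi$.

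*Proof.* Let $G(\pi)$ be the first term of (4). First-order optimality at $\hat\pi$ gives
$$32\langle n_Q^\pi,b\rangle-G(\pi)\le32\langle n_Q^{\hat\pi},b\rangle-G(\hat\pi)\le\Gamma-\mathbb E_{\hat P}^{\hat\pi}\bar A,$$
where the second step uses $n_Q^{\hat\pi}\le u$. By the definition of $E_Q$, we have $\mathbb E_{\hat P}^\pi\bar b\le8\langle n_Q^\pi,b\rangle+\mathbb E_{\hat P}^\pi\mathbf 1_{E_Q}$. Hence
$$\mathbb E_{\hat P}^\pi(4\bar b-\bar A)+\mathbb E_{\hat P}^{\hat\pi}\bar A\le\Gamma.$$
This proves the second claim. Taking $\pi$ optimal in $\hat P$, so that $\bar A=0$, also gives $\mathbb E_{\hat P}^{\hat\pi}\bar A\le\Gamma$.

Finally, $J_{\hat P}(\hat\pi)-v=\mathbb E_{\hat P}^{\hat\pi}\sum_hA_h(z_h)$. The terms before the partial sum first exceeds $1$ contribute at most $\bar A$. Such a crossing has probability at most $\mathbb E_{\hat P}^{\hat\pi}\bar A$. From the crossing step onward, the conditional expected sum is a difference of two costs-to-go, so it is at most $1$. This proves the first claim. ∎

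**Proof of Theorem 2.** We work on the events of Lemmas 3 and 4.

**Step 1: the comparator in one round.** Lemma 1(b), applied to $V_{h+1}-\hat PV_{h+1}(z)$, gives
$$|(\tilde P-\hat P)V_{h+1}|\le3\sigma\sqrt e+2e\le b+f.$$
Let $\chi$ be the first $h<H$ with $\sum_{l\le h}f(z_l)>1$, or $H$ if there is none. Telescoping gives
$$\mathbb E_{\tilde P}^{\pi'}\Big[\sum_{h<\chi}\frac{c(z_h)}H+V_\chi(s_\chi)\Big]-v=\mathbb E_{\tilde P}^{\pi'}\sum_{h<\chi}\big[A_h+(\tilde P-\hat P)V_{h+1}\big](z_h).$$
On every trajectory,
$$V_\chi\le\mathbf 1\{\chi<H\}\le\bar f,\qquad\sum_{h<\chi}A_h\ge\bar A-\bar f,\qquad\sum_{h<\chi}f\le\bar f,\qquad\sum_{h<\chi}b\le\bar b,$$
where the last inequality uses $b\le1/H$. Therefore
$$v-J_{\tilde P}(\pi')\le\mathbb E_{\tilde P}^{\pi'}(\bar b-\bar A+3\bar f).$$

Apply Lemma 1(a) to $\bar b$ and, in the opposite direction, to $\bar A$. Together with Lemmas 2 and 6 and $e\le f$, this gives
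$$\mathbb E_{\tilde P}^{\pi'}(\bar b-\bar A)\le\tfrac12\mathbb E_{\hat P}^{\pi'}(4\bar b-\bar A)+6D^2_{\pi'}(\tilde P,\hat P)\le\tfrac12\Gamma+72\,\mathbb E_{\tilde P}^{\pi'}\bar f.$$
By (9), Lemma 1 and coverage,
$$\mathbb E_{\tilde P}^{\pi'}\bar f\le2C\langle\nu_P,f\rangle+O(\zeta^2),\qquad|J_P(\pi')-J_{\tilde P}(\pi')|\lesssim\zeta.$$
Adding (10) and the first claim of Lemma 6, and using $\zeta^2\le3\zeta$, we obtain
$$J_P(\hat\pi)-J_P(\pi')\lesssim\zeta+\sqrt{\mathcal E_t}+\Gamma+C\langle\nu_P,f\rangle.\tag{11}$$

**Step 2: the sum of $\langle\nu_P,f\rangle$.** Where $b>0$,
$$\nu_Q(3\sigma\sqrt e-b)_+\le\nu_Q\frac{9\sigma^2e}{4b}=\frac{72H}p\,ue.$$
Where $b=0$, the left side vanishes. Since $\nu_Q\le u/p$ and $f\le4$, it follows that
$$\nu_Qf\le\frac{74H}p\,u\min\{e,1/H\}.$$
Now $u\le2n_Q^\beta$ and $\sum_h\min\{e(z_h),1/H\}\le\bar e$. Hence $\frac p{4H}\langle\nu_Q,f\rangle\le37\,\mathbb E_Q^\beta\bar e$. Apply Lemma 4 to the second test in (5), and then to the first:
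$$\frac p{4H}\sum_t\langle\nu_P,f\rangle\le74\sum_t\mathbb E_Q^\beta\bar e+O(L)\le148\sum_t\mathcal E_t+O(L)\lesssim L.\tag{12}$$

**Step 3: the sum of $\Gamma$.** By (9), $S:=\sum_tD_\beta^2(P,\hat P)\lesssim T\zeta^2+L$. The third test $F$ has $\mathbb E_Q^\beta F=\frac pH\langle\nu_Q,\sigma^2\rangle$. Lemmas 4, 1(a) and 5 give
$$\sum_t\frac pH\langle\nu_Q,\sigma^2\rangle\le4\sum_t\mathbb E_{\hat P}^\beta F+8S+O(L)\lesssim\frac{Tp\ell^2}H+S+L.$$
For the fourth test, Lemmas 1(a) and 4 and the definition of $E_Q$ give
$$\sum_t\mathbb E_{\hat P}^\beta\mathbf 1_{E_Q}\le4\sum_t\mathbb E_Q^\beta\mathbf 1_{E_Q}+4S+O(L)\le\frac12\sum_t\mathbb E_{\hat P}^\beta\mathbf 1_{E_Q}+4S+O(L).$$
Rearranging and using $1-p\ge1/2$, we conclude that
$$\sum_t\Gamma\lesssim Tp\ell^2/H+T\zeta^2+L.\tag{13}$$

**Step 4: conclusion.** Average (11) over $t$ and insert (12) and (13). The normalized regret is at most a constant times
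$$\zeta+\sqrt{\frac LT}+\frac{p\ell^2}H+\frac{CHL}{pT}.$$
Use $\sqrt{L/T}\le p/H+HL/(pT)$ and $\zeta\le2\sqrt{H\epsilon}+1/T$, and multiply by $H$. ∎

**Proof of Corollary 1.** In the original units, $J(\boldsymbol\beta)\le J(\hat{\boldsymbol\pi})+pH$. If $p<1/2$, substitute $p$ in Theorem 2 and use $\log^2(2H)\lesssim H$. Otherwise the stated bound is at least $H/2$, and the claim is trivial. ∎

### A.4 Proof of Theorem 3

Costs are now in their original units.

**Upper bound.** Take $\delta=1/(2T)$, so that $L\le d\cdot\mathrm{polylog}(CHT)$. The failure event contributes at most $H/T$. If $m\le\sqrt{CHdT}$, report $\beta^{(t)}$ as the charged policy and apply Corollary 1. This uses no uncharged episode. Otherwise apply Theorem 2 with $p=\min\{m/(4T),H\sqrt{Cd/T}\}$. This uses $pT\le m$ uncharged episodes in expectation. Both cases give (7) up to the stated factor.

**Lower bound.** It suffices to give one family of instances for each term. Form $d$ blocks of $n=\lfloor T/d\rfloor$ rounds, so that $nd\ge T/2$. Our comparators are optimal policies, so the leftover rounds contribute nonnegative regret and can be ignored.

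In block $j$, the initial state moves deterministically to an entry state $o_j$. The side information is $j$, which every trajectory displays. The states *good* and *bad* have costs $0$ and $1$, and *bad* is absorbing. Unless stated otherwise, other states have cost $1$, and both $\pi^e$ and the comparator play action $1$.

In the second and third families, each block has an independent uniform hidden action $a^\star\in[M]$, with $M\le12CT$. The class has one meta model for each vector of hidden actions. Thus $N=M^d$ and the model error is zero.

*First term.* Let $\gamma=\frac14\min\{1,\sqrt{H\epsilon}\}$. Draw $a^\star\in\{1,2\}$ uniformly and afresh in every round. At the entry state, action $a\in\{1,2\}$ leads to a state $x_a$ of cost $0$. From $x_a$ the process moves to *bad* with probability $(1-\gamma\mathbf 1\{a=a^\star\})/H$ and otherwise stays.

The class consists of the single model with $\gamma=0$. Bounding KL by $\chi^2$ shows that its KL error, in either direction, is at most $2\gamma^2/H\le\epsilon$. The policy $\pi^e$ chooses $a$ uniformly, so the comparator that chooses $a^\star$ has coverage at most $2$.

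By coupling, two uncharged episodes have laws within total variation $2\gamma\le1/2$ under the two values of $a^\star$. The learner therefore chooses the wrong action with probability at least $1/4$. Doing so costs an extra
$$\sum_{l=1}^{H-3}\Big[\Big(1-\frac{1-\gamma}H\Big)^l-\Big(1-\frac1H\Big)^l\Big]\ge\frac{\gamma}{3H}\sum_{l=1}^{H-3}l\gtrsim\gamma H.$$

*Second term.* This is the usual bandit construction (compare Agarwal et al., 2012). Let $M=\lfloor C\rfloor$ and $\gamma=\frac15\min\{1,\sqrt{M/n}\}$. At the entry state, action $a$ leads to *good* with probability $\frac12+\gamma\mathbf 1\{a=a^\star\}$, and otherwise to *bad*. Here *good* is absorbing. The policy $\pi^e$ chooses $a$ uniformly, so choosing $a^\star$ has coverage at most $M\le C$.

Fix a block and condition on the earlier ones. Let $\mathbb P_a$ be the law of the block when $a^\star=a$, and $\mathbb P_0$ its law when $\gamma=0$. There are at most $3n$ episodes, and each use of $a$ contributes at most $4\gamma^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. Thus $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le12n\gamma^2$. By Pinsker's and Jensen's inequalities, any given charged episode chooses $a^\star$ with probability at most
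$$1/M+\sqrt{6n\gamma^2/M}\le3/4.$$
Its expected regret is at least $(H-2)\gamma/4\gtrsim H\min\{1,\sqrt{Cd/T}\}$.

*Third term.* Set
$$M=12T,\qquad y_0=\sqrt{CHdT},\qquad\gamma=\min\Big\{\frac14,\frac{CHd}{32(m+y_0)}\Big\},\qquad q=\frac{8\gamma}{CH}\le\frac1{16}.$$
The transitions are as follows.

- At the entry state, action $1$ leads to a state *lock* with probability $\gamma$, and otherwise to *good*.
- Any other action at the entry state is a *probe*. It leads to a state $\mathrm{hint}(a^\star)$ with probability $q$, and otherwise to *bad*.
- Every hint state leads to *lock*.
- At *lock*, action $a^\star$ leads to *good*, and all other actions lead to *bad*.
- At *good*, action $1$ stays, and all other actions lead to *lock*.

The comparator plays $a^\star$ at *lock* and $1$ elsewhere. Its cost is $2+\gamma$, which is optimal.

With probability $1/2$, the policy $\pi^e$ plays $1$ throughout. Otherwise it probes, and after seeing a hint it alternates between *lock* and *good*, playing the hinted action at *lock*. In expectation it visits $(\textit{lock},a^\star)$ at least $(q/2)(H/4)=\gamma/C$ times, while the comparator visits this pair $\gamma$ times. At the comparator's other pairs the ratio is at most $2/(1-\gamma)\le4$. Hence the coverage is at most $C$.

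A charged probe has expected regret at least $(1-q)(H-2)-\gamma\ge H/2$. If the expected number of charged probes is at least $y_0$, the cumulative regret is at least $Hy_0/2\ge HT\gamma$.

Suppose instead that this number is less than $y_0$. Say that a block is *solved* once a hint is seen or $a^\star$ is played at *lock*. Until then, the interaction can be coupled with one in which there are no hints and all guesses fail. That interaction is independent of $a^\star$ and contains at most $3n$ guesses. So a block is first solved by guessing with probability at most $3n/M\le1/4$. Each probe reveals a hint with probability $q$. The expected number of solved blocks is therefore at most
$$d/4+q(m+y_0)\le d/2.$$

While a block is unsolved, $a^\star$ is conditionally uniform on the untried actions, of which there are at least two. A policy chosen at such a time either probes, or reaches *lock* with probability $\gamma$ and guesses wrongly with probability at least $1/2$. Its conditional regret is at least $\min\{H/2,\gamma(H-3)/2\}\ge H\gamma/4$. The cumulative regret is thus at least $(H\gamma/4)(nd/2)\ge HT\gamma/16$.

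Dividing by $T$ gives the third term. The largest of the three lower bounds is at least a constant times (7). ∎

### A.5 A weaker form of Assumption 2

Suppose only that, for every sequence of state-action distributions $d_1,\dots,d_T$, some $i$ has $\mathbb E_{z\sim d_t}D^2(P_i^{(t)}(z),P^{(t)}(z))\le\epsilon$ for all $t$. By the minimax theorem, some distribution over $[N]$ then has mean squared error at most $\epsilon$ at every $(t,z)$.

Draw $K=\lceil8\log(2T|\mathcal S||\mathcal A|)\rceil$ indices from this distribution. By Markov's and Hoeffding's inequalities and a union bound, with positive probability a strict majority of them are within $2\sqrt\epsilon$ of the truth at each $(t,z)$. Their pointwise median has majority radius at most $4\sqrt\epsilon$, so it is within $6\sqrt\epsilon$ of the truth.

The class of pointwise medians of all $K$-tuples therefore satisfies Assumption 2 with $36\epsilon$. Theorems 1 and 2 apply to this class, with $\log N$ replaced by $K\log N$.

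## Appendix B. Algorithms

**Input:** $N$ meta models, the adaptation map $U$, the exploration policy $\pi^e$, and $p$ (equal to $1/2$ for Algorithm 1).

Initialize $w_0,\dots,w_\kappa$ uniformly. For Algorithm 2, set all balances to $1$. For $t=1,\dots,T$:

1. Receive $\tau_t$ and form $P_i^{(t)}=U(i,\tau_t)$ for all $i$.
2. Form $\hat P^{(t)}$ by (2).
3. *Algorithm 1:* set $\hat\pi^{(t)}=\mathrm{MPC}(\hat P^{(t)})$. *Algorithm 2:* draw $Q$ from a distribution satisfying (6), and set $\hat\pi^{(t)}=\pi_Q$ by (4).
4. Draw $\iota\sim\mathrm{Bernoulli}(p)$. Run one episode of $\pi^e$ if $\iota=1$, and of $\hat\pi^{(t)}$ otherwise.
5. Update the weights by (3). For Algorithm 2, also update the accounts of the tests (5).
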